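Claude

*Autonomous unpublished manuscript*

MATHEMATICS

# EVERY LIPSCHITZ FUNCTION ON A CUBE IS THE VALUE OF A REGULAR MAXIMIZATION PROBLEM

**Abstract.** A fixed quadratic function of $m$ variables is maximized over the sections of a convex set, indexed by the points of an $n$-dimensional cube. If $m\ge 2n+2$, the set can be chosen so that Slater's condition holds, the maximizer is unique and continuous, and the optimal value is any given Lipschitz function. The set of parameter derivatives of the Lagrangian can simultaneously be any upper semicontinuous map with compact convex values that contain the Clarke subdifferential of this function. The number $2n+2$ is the least possible. For finitely many $C^k$ constraints, $k\ge2$, satisfying the Mangasarian–Fromovitz condition, all Lipschitz functions occur if and only if $m\ge kn+2$. On the positive side, if the constraint set is convex and a $C^{1,1}$ objective has at most two convex directions, then for almost every interior parameter every multiplier at a maximizer gives the derivative of the value. With three convex directions this is false.

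---

This note concerns the minimax problem in which the two players' variables are tied by common constraints. Sotskov ([1]) derived necessary conditions for it from the directional derivative of the inner maximum, assuming that the inner problem is concave. We determine what remains when concavity is dropped and his other hypotheses are kept. The answer depends on the number of inner variables, and we find the exact thresholds. The main technical step is an embedding of a cube, with a root of its metric, into a Euclidean space of small dimension. All spaces are finite-dimensional.

**Problem (1)–(2).** Let $y\in\mathbb R^n$, $x\in\mathbb R^m$, $z=(y,x)$, and

$$S=\{z\mid H(z)=0,\ f_\alpha(z)\le 0,\ \alpha\in A\},\qquad \mathfrak M(y)=\{x\mid (y,x)\in S\}.\tag{1}$$

The minimax problem consists in minimizing

$$v(y)=\max_{x\in\mathfrak M(y)}\psi(y,x).\tag{2}$$

We study $v$ on an open set $U$ on which the sets $\mathfrak M(y)$ are nonempty and locally uniformly bounded. A unique maximizer is denoted by $P(y)$. Two types of problems are called regular.

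*Convex type.* The set $S$ is closed and convex, and $\psi$ has a locally Lipschitz gradient. Here $\mathcal N(z)$ denotes the normal cone of $S$ at $z$.

*Type $C^k$*, for an integer $k\ge2$. The set $A$ is finite, $H,f_\alpha\in C^k$, and $\psi\in C^1$. The Mangasarian–Fromovitz condition holds at every point of $S$ over $U$: the operator $H'_x$ is onto, and some $\bar x\in\ker H'_x$ has $f'_{\alpha x}\bar x<0$ for all active $\alpha$. Here $\mathcal N(z)$ consists of the vectors $\mu H'(z)+\sum\lambda_\alpha f'_\alpha(z)$, with $\lambda_\alpha\ge0$ and the sum taken over active indices.

Neither type requires $\psi$ to be concave. We write $Q=[0,1]^n$, denote the Clarke subdifferential by $\partial v$, and put

$$\Lambda(z)=\{p\in\mathbb R^n\mid \psi'(z)-(p,0)\in\mathcal N(z)\}.$$

Thus $\Lambda(z)$ is the set of $y$-derivatives of the Lagrangian, taken over all multipliers of the inner problem at $z$.

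Suppose that the inner problem is concave and strictly feasible, with a unique stable maximizer. The derivative formula of ([1]) then reads

$$v'(y;\bar y)=\min\{p\bar y\mid p\in\Lambda(y,P(y))\},\tag{3}$$

and the resulting necessary condition for a minimax is $\Lambda(y^*,P(y^*))=\{0\}$. Without concavity, the following is known ([2]; [3], 10.13 and 10.14).

**Assertion 1.** *In a regular problem, $v$ is locally Lipschitz on $U$. Over $U$ the map $\Lambda$ has convex values and closed graph, and is locally bounded. If $v$ is differentiable at $y$, then $v'(y)\in\Lambda(y,x)$ for every maximizer $x$. If the maximizers are unique, then $P$ is continuous, $y\mapsto\Lambda(y,P(y))$ is upper semicontinuous, and*

$$\partial v(y)\subset\Lambda(y,P(y)).\tag{4}$$

The reasons are that $\mathcal N$ has closed graph, that $\mathcal N(z)$ contains no vector $(q,0)$ with $q\ne0$, and that every optimal pair maximizes $\psi-v$ on $S$.

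Inclusion (4) gives the weaker necessary condition $0\in\Lambda(y^*,P(y^*))$. This is the usual notion of stationarity in numerical work on such problems; see, for example, ([4]). Gauvin and Tolle ([5]) showed that (3) can fail at a point. Second-order hypotheses restore the existence of a directional derivative ([6]).

The question of which functions occur as values has been studied in other settings. If the constraints do not involve $y$, maxima of compact $C^2$ families are exactly the locally weakly convex functions ([7]); Yomdin ([8]) examined the role of the dimension of the family. Arbitrary lower semicontinuous functions occur in smooth two-level problems with a degenerate lower level ([9]). The next theorem shows that, for a single regular maximization, Assertion 1 is a complete description.

**Theorem 1.** *Let $m\ge2n+2$, write $x=(x_0,\xi)\in\mathbb R\times\mathbb R^{m-1}$, and put*

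$$\psi(x)=x_0+|\xi|^2.\tag{5}$$

*Let $v_0$ be locally Lipschitz on $\mathbb R^n$. Let $\Lambda_0$ be an upper semicontinuous map on $Q$ with compact convex values $\Lambda_0(y)\supset\partial v_0(y)$. Then there is a compact family of functions $f_\alpha$, jointly convex in $(y,x)$, with the following properties for every $y\in Q$. The set $\mathfrak M(y)=\{x\mid\max_\alpha f_\alpha(y,x)\le0\}$ is compact and satisfies Slater's condition. The maximizer $P(y)$ is unique and continuous in $y$, and*

$$v(y)=v_0(y),\qquad \Lambda(y,P(y))=\Lambda_0(y).$$

*Moreover, the last $m-2n-2$ coordinates of $P$ can be any prescribed continuous functions on $Q$.*

The proof uses the following geometric fact.

**Assertion 2.** *Let $k\ge2$ be an integer. For $\beta=k$, and also for some $\beta\in(k,k+1)$, there are a map $e:Q\to\mathbb R^{kn+1}$ and constants $c,C>0$ such that*

$$c|y-y'|\le|e(y)-e(y')|^\beta\le C|y-y'|.\tag{6}$$

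For $n=1$ such curves are due to Assouad ([10]). Their use in constructing smooth functions with large critical sets is due to Hajłasz ([11]) and goes back to Whitney's example ([12]). A product of $n$ such curves needs $(k+1)n$ coordinates. To reach $kn+1$, we make the $n$ curves share one coordinate.

*Proof.* Let $N$ be a large even integer. Put $T=N^k$ or $T=2N^k$, and define $\beta$ by $N^\beta=T$. Let $\mathbf i$ be the first basis vector of $\mathbb R^k$.

*A lattice walk.* Start from a straight walk of $2b$ unit steps along the first axis of $\mathbb Z^k$. Push every second edge in the direction of the second axis, one unit at a time and by at most $b$ units, joining it to its former endpoints by straight segments. Then do the same with every second edge of the new walk in the direction of the third axis, and so on. Each unit push adds two steps and creates no self-intersection. We obtain self-avoiding walks in $[0,2b]\times[0,b]^{k-1}$, with the original endpoints, of every even length from $2b$ to $2b(b+1)^{k-1}$. Call them $b$-meanders.

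Put $\varepsilon=1/(100k)$ and $b=\lfloor\varepsilon N\rfloor$. Place the longest $b$-meander so that it starts at $N\mathbf i/2$. Close it into a circuit by a return path of $2b+2$ steps along the parallel line whose second coordinate is $-1$. The circuit has even length $\ell\sim2\varepsilon^kN^k$ as $N\to\infty$.

Now walk along the axis from $0$ to $N\mathbf i/2$, go round the circuit several times, and traverse its meander once more. Take one step along the axis, traverse a $2b$-meander of length between $\ell$ and $2\ell$, and continue along the axis to $N\mathbf i$. The number of circuits and the length of the last meander can be chosen to make the total length exactly $T$. Denote the vertices by $a_0,\dots,a_T$. Only vertices of the circuit are repeated. Hence, with $\delta=\varepsilon^k/2$, which does not depend on $N$,

$$a_i=a_j,\ i<j\quad\Longrightarrow\quad i>0,\quad j-i\ge\delta T,\quad j\le(1-\delta)T.\tag{7}$$

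*A self-similar curve.* Consider the double cone

$$D=\{(u_1,u')\in\mathbb R\times\mathbb R^{k-1}\mid |u'|\le\tfrac12\min(u_1,1-u_1)\}.$$

Let $\sigma_i$ be a similarity of ratio $1/N$ sending $0$ to $a_i/N$ and $\mathbf i$ to $a_{i+1}/N$. Then $\sigma_iD\subset D$. This is immediate for edges on the axis. For the other edges, $\sigma_iD$ lies in the ball of radius $1/8$ about $\mathbf i/2$, which is contained in $D$.

Copies of $D$ built on different lattice edges can meet only at a common endpoint. Indeed, any other point of such a copy determines the edge: the coordinate farthest from the integers gives its direction, and rounding gives its position.

By the contraction principle there is a continuous $\gamma:[0,1]\to D$ with $\gamma(0)=0$, $\gamma(1)=\mathbf i$ and

$$\gamma((i+t)/T)=\sigma_i\gamma(t),\qquad 0\le i<T,\quad 0\le t\le1.$$

If $|s-t|\le T^{-l}$, then $|\gamma(s)-\gamma(t)|\le2N^{-l}$. Below, $c$ denotes positive constants that may depend on $N$. By (7), $0\notin\sigma_iD$ for $i\ge1$. So $|\gamma|\ge c$ on $[1/T,1]$, and self-similarity gives $|\gamma(t)|\ge ct^{1/\beta}$ for all $t$. Likewise $|\gamma(t)-\mathbf i|\ge c(1-t)^{1/\beta}$.

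Call the intervals $[iT^{-l},(i+1)T^{-l}]$ cells of level $l$. We claim that any $s<t$ satisfy one of two alternatives:

(I) $|\gamma(s)-\gamma(t)|\ge c(t-s)^{1/\beta}$;

(II) $s,t$ lie in one cell of some level $l$, and their relative positions $s',t'\in[0,1]$ in it satisfy $s'+\delta/2\le t'\le1-\delta/2$.

Rescale the smallest cell containing both points to $[0,1]$. Then $s,t$ lie in cells of level 1 with numbers $i<j$. There are three cases.

- If $j=i+1$, the two edges are different by (7). Seen from their common vertex, $\sigma_iD$ and $\sigma_jD$ are separated by a positive angle. The two endpoint estimates give (I).
- If the edges have no common vertex, $\sigma_iD$ and $\sigma_jD$ are disjoint compact sets, and (I) holds again.
- If $j\ge i+2$ and the edges have a common vertex, (7) gives $t-s\ge\delta-2/T$ and $t\le1-\delta+1/T$. This implies (II).

*The shared coordinate.* Let $\theta$ be the continuous 1-periodic function that equals $t$ on $[0,1-\delta/2]$ and is linear on $[1-\delta/2,1]$. Its values lie in $[0,1]$ and its Lipschitz constant is at most $2/\delta$. Put

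$$h(t)=\sum_{i\ge0}N^{-i}\theta(T^it).$$

Let $|s-t|\le T^{-l}$. Since $T\ge N^2$ and $N$ is large, the terms with $i\ne l$ contribute to $|h(s)-h(t)|$ at most

$$\frac2\delta\sum_{i<l}N^{-i}T^{i-l}+\sum_{i>l}N^{-i}\le\frac{2/\delta+1}{N-1}N^{-l}\le\frac\delta4N^{-l}.$$

Therefore $|h(s)-h(t)|\le2N^{-l}$. In case (II) we have $T^{-l-1}<t-s\le T^{-l}$, and the term $i=l$ gives $|h(s)-h(t)|\ge\delta N^{-l}/4$.

Put $\omega=32n/\delta$, require also $N\ge\omega^n$, and define

$$e(y)=\Big(\gamma(y_1),\dots,\gamma(y_n),\ \sum_{j=1}^n\omega^jh(y_j)\Big).$$

Given $y\ne y'$, choose $l$ with $T^{-l-1}<\max_j|y_j-y_j'|\le T^{-l}$. The estimates above give $|e(y)-e(y')|\le CN^{-l}$.

For the lower bound, let $j$ be the largest index with $|y_j-y'_j|>T^{-l-1}$. If $y_j,y_j'$ satisfy (I), then $|e(y)-e(y')|\ge cN^{-l}$. Otherwise they satisfy (II) with this same $l$, and the $j$-th term of the last coordinate changes by at least $\omega^j\delta N^{-l}/4$. The earlier terms together change by at most $2n\omega^{j-1}N^{-l}$, and the later ones by at most $2n\omega^nN^{-l-1}$. Each of these two bounds is at most $\omega^j\delta N^{-l}/16$. So again $|e(y)-e(y')|\ge cN^{-l}$, and (6) follows. ∎

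We also need the regularized distance $R$ to a compact set $E$ ([13], Ch. VI, §2). It is smooth off $E$ and comparable with $\operatorname{dist}(\cdot,E)$. Its derivatives of order $j$ are $O(\operatorname{dist}(\cdot,E)^{1-j})$. None of the constants depends on $E$.

*Proof of Theorem 1.* Let $L$ bound both the Lipschitz constant of $v_0$ on $Q$ and the norms of the elements of $\Lambda_0(Q)$. Take the map of Assertion 2 with $k=\beta=2$, multiply it by a large constant, and append any $m-2n-2$ continuous coordinates. This gives a continuous $e:Q\to\mathbb R^{m-1}$ with

$$|e(y)-e(u)|^2\ge(2L+2\sqrt n+1)|y-u|.\tag{8}$$

Put $E=e(Q)$. Let $\rho$ be a multiple of $R^2$ with $\rho\ge2\operatorname{dist}(\cdot,E)^2$. Its gradient vanishes on $E$ and is Lipschitz, with a constant depending only on $m$.

The triples $\alpha=(u,u',p)$ with $u,u'\in Q$ and $p\in\Lambda_0(u')$ form a compact set. Define

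$$G_\alpha(y,\xi)=v_0(u)+p(y-u)+|u'-u|^2-2|y-u|^2+|\xi-e(u)|^2-\rho(\xi),$$

and let $G=\min_\alpha G_\alpha$.

Fix $y\in Q$. Given $\xi$, let $e(u)$ be a point of $E$ nearest to it. By Lebourg's mean value theorem ([14], 2.3.7), there are $u'\in[u,y]$ and $p\in\partial v_0(u')\subset\Lambda_0(u')$ with $v_0(y)=v_0(u)+p(y-u)$. This triple gives

$$G(y,\xi)\le v_0(y)-|y-u|^2-\operatorname{dist}(\xi,E)^2.$$

Thus $G(y,\xi)<v_0(y)$ unless $\xi=e(y)$. At $\xi=e(y)$, inequality (8) gives, for every $\alpha$,

$$G_\alpha(y,e(y))\ge v_0(y)+|y-u|+|u'-u|^2.$$

Hence $G(y,e(y))=v_0(y)$, and the minimizing triples are exactly $(y,y,p)$ with $p\in\Lambda_0(y)$. For these triples the gradient of $G_\alpha$ at $(y,e(y))$ is $(p,0)$.

Choose $\kappa>1$, depending only on $m$, so that all the functions

$$f_\alpha(y,x)=x_0+\kappa|\xi|^2-G_\alpha(y,\xi)\tag{9}$$

are jointly convex. Add one constraint $x_0\ge-M$, where $-M<v_0(y)-\kappa|e(y)|^2$ on $Q$. The sets $\mathfrak M(y)$ are then compact.

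On $\mathfrak M(y)$ the function $x_0+\kappa|\xi|^2$ does not exceed $G(y,\xi)$. Its maximum is therefore $v_0(y)$, attained only at

$$P(y)=(v_0(y)-\kappa|e(y)|^2,\ e(y)).$$

Slightly decreasing $x_0$ gives a Slater point. Consequently $\mathcal N(y,P(y))$ is the convex cone generated by the active gradients $(-p,1,2\kappa e(y))$, $p\in\Lambda_0(y)$. The objective has gradient $(0,1,2\kappa e(y))$, and $\Lambda_0(y)$ is convex. It follows that $\Lambda(y,P(y))=\Lambda_0(y)$.

Finally, take $\sqrt\kappa\,\xi$ as the new variable. This turns the objective into (5) and changes neither $v$ nor $\Lambda$. Since $\kappa$ does not depend on the appended coordinates, they can be chosen to produce the prescribed coordinates of $P$. ∎

If only the value is prescribed, finitely many smooth constraints suffice, and the parameter need only enter their right-hand sides.

**Theorem 2.** *Let $k\ge2$ and $m\ge kn+2$, let $\psi$ be given by (5), and let $v_0$ be Lipschitz on $Q$. There are convex functions $g_j\in C^k(\mathbb R^m)$ and linear forms $l_j$, $j=0,\dots,n+1$, such that for every $y\in Q$ the set*

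$$\mathfrak M(y)=\{x\mid g_j(x)\le l_j(y),\ j=0,\dots,n+1\}$$

*is compact and satisfies Slater's condition, the maximizer is unique and continuous in $y$, and $v(y)=v_0(y)$. The set $\Lambda(y,P(y))$ is a fixed simplex with $0$ in its interior.*

*Proof.* Extend $v_0$ to $\mathbb R^n$ with a Lipschitz constant $L$. Take $e:Q\to\mathbb R^{kn+1}\subset\mathbb R^{m-1}$ from Assertion 2 with $k<\beta<k+1$, and put $E=e(Q)$.

By (6), the increments of $w=e^{-1}$ and $s=v_0\circ w$ on $E$ are $O(|\xi-\xi'|^\beta)$. Whitney's extension theorem ([13], Ch. VI, Theorem 4) extends $w,s$ to functions of class $C^{k,\beta-k}$ on $\mathbb R^{m-1}$. They are bounded together with their derivatives of orders $1,\dots,k$, and these derivatives vanish on $E$.

Put $\rho=R^\beta/(1+R^\beta)$. This function is of class $C^k$, has bounded second derivatives, is positive off $E$, and vanishes on $E$ together with its gradient. Taylor's formula at a nearest point of $E$ gives a constant $C_0$ such that

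$$|s(\xi)-v_0(w(\xi))|\le C_0\rho(\xi)\quad\text{for all }\xi.$$

Let $l_0,\dots,l_n$ be the vertices of a simplex containing the ball of radius $L+1$ about $0$. Define

$$G_j(y,\xi)=s(\xi)-(C_0+1)\rho(\xi)+l_j(y-w(\xi)).$$

Since $\min_jl_j(u)\le-(L+1)|u|$, we have

$$\min_jG_j(y,\xi)\le v_0(y)-\rho(\xi)-|y-w(\xi)|.\tag{10}$$

For $y\in Q$ the right-hand side is less than $v_0(y)$ unless $\xi=e(y)$. At $(y,e(y))$ every $G_j$ equals $v_0(y)$ and has gradient $(l_j,0)$.

Define the constraints by (9), with $\kappa$ large enough to make them convex, and add $x_0\ge-M$. They have the required form, with $l_{n+1}=0$. The end of the preceding proof applies and gives $\Lambda(y,P(y))=\operatorname{conv}\{l_0,\dots,l_n\}$. ∎

**Remark 1.** Carry out the same proof with $\beta=2$ and $m=2n+2$. The constraints are then of class $C^{1,1}$, and in addition

$$\psi(x)\le v(y)-c|x-P(y)|^2\qquad(y\in Q,\ x\in\mathfrak M(y)).$$

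To see this, let $e(u)$ be nearest to $\xi$. Then $|y-u|\le|y-w(\xi)|+C\operatorname{dist}(\xi,E)^2$. By (6) and (10), $|\xi-e(y)|^2\le C(v-\psi)$ on the uniformly bounded feasible sets. The same estimate for the coordinate $x_0=\psi-\kappa|\xi|^2$ follows.

For finitely many constraints and $C^2$ data, regularity and such quadratic growth imply that $v$ is directionally differentiable ([6], §5.2). For $C^{1,1}$ data they imply nothing about $v$ beyond the Lipschitz property.

We turn to the opposite direction. Say that $\psi$ has *at most $r$ convex directions* if near each point there is a linear map $B:\mathbb R^m\to\mathbb R^r$ such that $\psi(y,x)-|Bx|^2$ is concave in $x$. The concave case is $r=0$. In a problem of convex type one can always take $r=m$. For quadratic $\psi$ one can take the number of positive eigenvalues of $\psi''_{xx}$.

**Theorem 3.** *Let $1\le d\le n$. The set of $y\in U$ such that $\dim\Lambda(y,x)\ge d$ for some $x\in\mathfrak M(y)$ has Lebesgue measure zero in each of the following cases:*

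a) *the problem is of convex type and $\psi$ has at most $2d$ convex directions;*

b) *the problem is of convex type and $m\le2d+1$;*

c) *the problem is of type $C^k$ and $m\le kd+1$.*

Spingarn and Rockafellar ([15]) used Sard's theorem to obtain generic uniqueness of multipliers when the constraints are sufficiently smooth and all right-hand sides vary independently. Here the parameter may enter in any way consistent with regularity, and in a) and b) the constraints need not be smooth.

*Proof.* We use the following fact: if $E\subset\mathbb R^{2d}$ is compact and $w:E\to\mathbb R^d$ satisfies

$$|w(\eta)-w(\eta')|\le C|\eta-\eta'|^2,\tag{11}$$

then $w(E)$ is a null set. This is a standard step in sharp forms of Sard's theorem (cf. [16]), and we recall the argument.

The part of $E$ in a ball of radius $t$ has an image of measure $O(t^{2d})$. Hence null sets have null images. Let $\eta$ be a density point of $E$ and $J$ a positive integer. For $\eta'\in E$ close enough to $\eta$, the points dividing $[\eta,\eta']$ into $J$ equal parts lie within $|\eta-\eta'|/J$ of $E$. Summing (11) along the resulting chain gives $|w(\eta)-w(\eta')|\le9C|\eta-\eta'|^2/J$. By Vitali's covering theorem the measure of $w(E)$ is $O(J^{-d})$, and so it is zero.

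*Cases a) and b).* Suppose that $\dim\Lambda(z)\ge d$. The projection of $\Lambda(z)$ onto some $d$-dimensional coordinate subspace $V$ then contains a closed ball of $V$ with rational center $q$ and rational radius $\tau>0$. Fix $V,q,\tau$. By Assertion 1, the points $z$ with this property form a closed subset of $U\times\mathbb R^m$.

It is enough to treat the part $Z$ of this subset lying in a small closed ball about one of its points $z^0$. The $y$-projection of $Z$ is compact. By Fubini's theorem, it suffices to show that this projection meets each translate of $V$ in a set of $d$-dimensional measure zero.

Take $z,z'\in Z$ over one such translate, and write $\Delta z=z'-z=(\Delta y,\Delta x)$. Since $S$ is convex, $\psi'(z)\Delta z\le p\Delta y$ for all $p\in\Lambda(z)$. Use this inequality and its counterpart at $z'$. As $\Delta y\in V$, we get

$$\psi'(z)\Delta z\le q\Delta y-\tau|\Delta y|,\qquad \psi'(z')\Delta z\ge q\Delta y+\tau|\Delta y|.\tag{12}$$

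Let $L$ be a Lipschitz constant of $\psi'$ near $z^0$, and let $\psi-|Bx|^2$ be concave in $x$ there. Then

$$2\tau|\Delta y|\le(\psi'(z')-\psi'(z))\Delta z\le2|B\Delta x|^2+2L|\Delta y||\Delta z|.$$

If the ball is small, it follows that

$$\tau|\Delta y|\le2|B\Delta x|^2.\tag{13}$$

In case a), inequality (13) says that $y$ is a function of $\eta=Bx\in\mathbb R^{2d}$ satisfying (11). This proves the claim.

In case b), note that $\psi'_x(z^0)\ne0$. Otherwise $(\psi'_y(z^0)-p,0)\in\mathcal N(z^0)$ for all $p\in\Lambda(z^0)$, and $\Lambda(z^0)$ would be a single point. Inequality (13), with $r=m$, gives $|\Delta y|\le C|\Delta x|^2$. The two inequalities (12) then give $|\psi'_x(z)\Delta x|\le C|\Delta x|^2$. After shrinking the ball, we have

$$|\psi'_x(z^0)\Delta x|\le\tfrac12|\psi'_x(z^0)||\Delta x|.$$

Hence $|\Delta x|\le2|\Delta\eta|$, where $\eta$ is the projection of $x$ onto the hyperplane orthogonal to $\psi'_x(z^0)$. This hyperplane has dimension $m-1\le2d$, and again $y$ is a function of $\eta$ satisfying (11).

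*Case c).* Fix a set of active indices, and let the map $g$ consist of $H$ and the corresponding $f_\alpha$. Let $Z$ be the set of points over $U$ that have this active set and satisfy $\dim\Lambda(z)\ge d$. If $g$ has no components, $Z$ is empty. Otherwise $g'_x\ne0$ on $Z$ by regularity.

There are finitely many $C^k$ submanifolds $W$ such that each $z\in Z$ lies on one of them with $g'(z)=0$ on $T_zW$. To obtain them, start with the whole space. Whenever a component $g_i$ has a nonzero differential on a manifold already obtained, pass to the hypersurface $\{g_i=0,\ dg_i\ne0\}$ of that manifold. The dimension drops at each step.

For such $z$ and $W$, let $\nu$ be the rank of the $y$-projection on $T_zW$. For $p,p'\in\Lambda(z)$, the vector $(p-p',0)$ is a combination of the rows of $g'(z)$, so it annihilates $T_zW$. Hence $\nu\le n-d$. The kernel of the projection on $T_zW$ lies in $\{0\}\times\ker g'_x(z)$, so $\dim W-\nu\le m-1$.

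If $\nu=\dim W$, then $\dim W<n$ and the whole projection of $W$ is null. Otherwise we apply Federer's theorem ([17], 3.4.3): a $C^k$ map on $W$ sends its points of rank at most $\nu$ to a set of zero Hausdorff measure in dimension $\nu+(\dim W-\nu)/k$. This number is at most $n-d+(m-1)/k\le n$. ∎

Let $\Omega\subset\mathbb R$ be a measurable set such that both it and its complement have positive measure in every interval. Consider the familiar Lipschitz function (cf. [7])

$$v_*(y)=\sum_{j=1}^n\int_0^{y_j}\chi_\Omega(t)\,dt.$$

**Theorem 4.** *If one of the conditions a)–c) holds with $d=1$, then for almost every $y\in U$ the function $v$ is strictly differentiable at $y$ and $\Lambda(y,x)=\{v'(y)\}$ for every maximizer $x$. If one of them holds with $d=n$, then $v$ does not coincide with $v_*$ on any nonempty open set. Uniqueness of the maximizer is not assumed.*

*Proof.* Let $d=1$. By Rademacher's theorem, Theorem 3 and Assertion 1, for almost every $y$ we have $\Lambda(y,x)=\{v'(y)\}$ at all maximizers. By Assertion 1, every limit of gradients $v'(y_i)$ with $y_i\to y$ belongs to one of these sets. So $\partial v(y)$ is a single point, which means strict differentiability.

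Let $d=n$, and suppose that $v=v_*$ on a nonempty open set $U'\subset U$. The optimal pairs over $U'$ form a locally compact set $Z$. For each vertex $a$ of $Q$, put $Z_a=\{z\in Z\mid a\notin\Lambda(z)\}$. This set is open in $Z$, so its $y$-projection is $\sigma$-compact. By Assertion 1, the projection misses every point at which $v_*'=a$. Such points are dense, so the projection is meager.

The remaining part of $Z$ is closed in $Z$, and $\Lambda(z)\supset Q$ on it. Its projection is $\sigma$-compact and, by Theorem 3, null. It too is meager. These finitely many projections cover $U'$, which contradicts Baire's theorem. ∎

**Remark 2.** Theorems 1, 2 and 4 give the exact thresholds. All Lipschitz functions on $Q$ occur as values of problems of convex type if and only if $m\ge2n+2$. They all occur as values of problems of type $C^k$ if and only if $m\ge kn+2$. In the convex type, $2n+1$ convex directions are needed, and (5) with $m=2n+2$ has exactly that many.

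The bounds in Theorem 3 are sharp for every $d$. To see this, apply Theorem 2 to $y_1,\dots,y_d$ with $m=kd+2$, and let the other parameters be idle; for a) and b), take $k=2$. In particular, in the convex type with unique maximizers, formula (3) holds almost everywhere if there are at most two convex directions, whatever the number of variables. With three it can fail at every point of $Q$.

**Example.** Let $n=1$, $m=4$ and $\Lambda_0(y)\equiv[-1,1]$. Apply Theorem 1, with the same map $e$, to the three functions

$$v_0(y)=y,\qquad v_0(y)=(y-\tfrac12)^2,\qquad v_0(y)=v_*(y),$$

and add the constraint $0\le y\le1$. For $0<y<1$, the resulting minimax problems satisfy all the hypotheses of Theorem 1 of ([1]) except concavity. For each such $y$ they have the same gradient $\psi'$ and the same normal cone at the optimal pair. Thus their first-order data agree along the entire curve of maximizers.

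In the first problem, every interior point satisfies the stationarity condition $0\in\Lambda$, although $v'\equiv1$.

In the second, $y^*=\tfrac12$ is the unique minimax point, and the condition $\Lambda=\{0\}$ fails there.

In the third, neither directional derivative exists on a dense $G_\delta$ set. Indeed, for each $j$ and each side, the points having a difference quotient above $2/3$ with step less than $1/j$ form an open dense set. The same holds for quotients below $1/3$, and it remains to intersect these sets.
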